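# Identifying the Best Fair Intervention with Many Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Feng (2021) identify the best soft intervention that is counterfactually fair with respect to one binary attribute, and leave the case of many attributes open. We determine the exact exponential growth rate of the minimax budget when fairness is required across all profiles of $d$ attributes. We assume that each attribute acts through one child via the same known finite channel, and that the fairness tolerance and margin are fixed. If the children are observed, the rate is the Shannon capacity of the channel. If they are hidden and the channel is binary symmetric, the rate is an explicit elliptic integral. It lies strictly between the capacity and $\log 2$, and its ratio to the capacity is unbounded.

## 1 Introduction

An online platform that chooses among prediction algorithms must often check that the winner treats customer groups alike. Gao and Feng (2021) model this task as best arm identification in a causal graph. Their learner may recruit volunteers with a chosen sensitive attribute. It knows how that attribute affects its children in the graph, and it observes those children. A sample from one group can then be reweighted to evaluate the other.

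Customers have many sensitive attributes, and an algorithm can mistreat a combination of them while looking fair on each. With $d$ binary attributes there are $2^d$ profiles to protect. Reweighting should save some of the cost of testing them one by one. We ask how much any method can save, and how much of the saving depends on observing the children.

We answer both questions when each attribute acts through its own child via a known channel $W$, at fixed tolerance and margin.

- **Observed children.** For every finite channel of capacity $C>0$, the minimax budget per arm is $e^{dC+o(d)}$.
- **Hidden children.** For the binary symmetric channel with correlation $\rho\in(0,1)$, the minimax budget per arm is $e^{dC_{\rm hid}+o(d)}$, where $r=\rho^2$ and
$$
C_{\rm hid}=\int_0^{\operatorname{arcosh}(1/r)}\frac{r\,dy}{\sqrt{1-r^2}+\sqrt{1-r-r^2+r^3\cosh^2 y}}. \tag{1}
$$

Both statements concern the worst family of $K$ arms and hold up to a factor $\log(2K)$. At $\rho=1/2$ the two budgets grow roughly as $1.14^d$ and $1.32^d$.

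The second result is the main technical contribution. Without the children there is no likelihood ratio to compute, yet exponentially fewer than $2^d$ samples suffice.

## 2 Related Work

In causal bandits, Lattimore et al. (2016) and Sen et al. (2017) share samples between interventions by importance sampling. Gao and Feng (2021) add a fairness constraint and prove upper bounds on the probability of error. Huang et al. (2021) and Huh et al. (2026) study cumulative regret under counterfactual fairness, the latter with minimax lower bounds for a logistic model. Eldowa et al. (2024) bound regret under mediator feedback by a chi-squared capacity of the policy set. Our question concerns the number of protected attributes.

In intersectional fairness, Yang et al. (2020) and Wastvedt et al. (2022) give counterfactual definitions. Monteiro Paes et al. (2024) show that testing the largest gap between unstructured groups needs a sample size that grows with the number of groups. They, like Kearns et al. (2018) and Molina and Loiseau (2022), obtain tractable criteria by discounting rare groups. We keep the largest gap and measure what causal structure saves.

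Our proof for observed children combines classical tools. That importance sampling needs about $e^{\rm KL}$ samples is the theme of Chatterjee and Diaconis (2018), and capacity plays a similar role in channel resolvability (Han and Verdú, 1993).

For hidden children, pairing a linear estimator with a dual hard instance follows Donoho and Liu (1991). Polyanskiy et al. (2017) use that approach for population recovery, which concerns an unknown input law of a noisy channel. Our unknown is a bounded function of its output. Diagonalizing two norms through a commuting second-order operator is Slepian's method (Slepian, 1978). To our knowledge, its application to this problem and the rate (1) are new.

## 3 Problem Statement

The sensitive profile is $S=(S_1,\dots,S_d)\in\mathcal A^d$, with $\mathcal A$ finite. Its population law $\pi$ is known and may have arbitrary dependencies. It has no parents or confounders among the other variables.

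Given $S=s$, the children $X=(X_1,\dots,X_d)$ have law
$$W_s(x)=\prod_i W(x_i\mid s_i),$$
where $W$ is a known channel with a finite output alphabet. The profile affects the rest of the graph only through $X$.

Arm $k\in[K]$ is a known soft intervention $P_k(V\mid X)$. The outcome $Y\in[0,1]$ has an arbitrary unknown law given $(X,V)$, which represents the unobserved remainder of the graph. An *instance* is a choice of this law. Write
$$
f_k(x)=\mathbb E_k[Y\mid X=x],\qquad \mu_k(s)=\sum_xW_s(x)f_k(x),\qquad \mu_k=\sum_s\pi(s)\mu_k(s).
$$
We call the arms *disjoint* if the value of $V$ determines which arm was pulled. Logarithms are natural.

### 3.1 Fairness Definition

Since $S$ is exogenous, the counterfactual contrast of Gao and Feng between profiles $s$ and $s'$ equals $\mu_k(s)-\mu_k(s')$.

**Definition 1.** Arm $k$ is $\mathcal E$-fair if $\zeta_k:=\max_{s,s'}|\mu_k(s)-\mu_k(s')|<\mathcal E$.

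For one binary attribute this is their definition.

### 3.2 Budget Constraint

The learner makes $T$ pulls. In each it adaptively chooses an arm and recruits any profile, at no extra charge. It can therefore also simulate a pull on the population. With **observed children** it sees $(X,V,Y)$. With **hidden children** it sees only $Y$.

### 3.3 Objective

Fix a margin $\xi$ with $0<\xi\le\mathcal E$ and $\mathcal E+\xi<1$. Call arm $j$ *clearly fair* if $\zeta_j\le\mathcal E-\xi$. The learner returns an arm or declares that none is fair.

- Returning $k$ is correct if $\zeta_k<\mathcal E+\xi$ and $\mu_k>\mu_j-\xi$ for every clearly fair $j$.
- The declaration is correct if no arm is clearly fair.

Let $e(T)$ be the probability of error. When all fairness and reward gaps are at least $\xi$, this task is exact identification of the best fair arm.

## 4 Main Result

Both upper bounds use a recruiting distribution and weights $\omega_s$, one for each profile, such that $Y\omega_s$ is nearly unbiased for $\mu_k(s)$.

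With observed children, we recruit from a capacity-achieving input law, and $\omega_s$ is a truncated likelihood ratio of $X$. With hidden children, we recruit uniformly, and $\omega_s$ is a signed function of the Hamming distance between $s$ and the recruited profile.

### 4.1 Algorithm

**Algorithm 1.** The inputs are $T$, the recruiting distribution, the weights, and a bound $\sigma^2\ge\max_s\mathbb E\omega_s^2$.

1. Pull each arm $\lfloor T/K\rfloor$ times, on independently recruited profiles.
2. For all $k,s$, let $\hat\mu_k(s)$ be the average of $Y\omega_s\mathbb I\{|\omega_s|\le8\sigma^2/\xi\}$ over the pulls of arm $k$.
3. Compute $\hat\zeta_k$ and $\hat\mu_k$ from these estimates, and set $\mathcal F=\{k:\hat\zeta_k<\mathcal E\}$.
4. Return a maximizer of $\hat\mu_k$ over $\mathcal F$. If $\mathcal F$ is empty, declare that no arm is fair.

### 4.2 Theoretical Result

**Definition 2.** The problem has *rate* $\Gamma>0$ if, for each $\epsilon\in(0,\Gamma)$, there is $d_0=d_0(W,\mathcal E,\xi,\epsilon)$ such that the following hold for all $d\ge d_0$, all $\pi$, all $K$ and every family of arms.

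1. If $T\le e^{d(\Gamma-\epsilon)}$, every algorithm has $e(T)\ge\frac12-\epsilon$ on some instance. For disjoint arms, this holds whenever $T\le Ke^{d(\Gamma-\epsilon)}$.
2. With suitable inputs and $T\ge K$, Algorithm 1 satisfies on every instance
$$e(T)\le 2K|\mathcal A|^d\exp\!\big(-\lfloor T/K\rfloor\,e^{-d(\Gamma+\epsilon)}\big).$$

**Theorem 1.** *Suppose the children are observed and $W$ has Shannon capacity $C>0$. Then the problem has rate $C$.*

**Theorem 2.** *Suppose the children are hidden, $S_i,X_i\in\{\pm1\}$, and $\mathbb P(X_i=S_i\mid S_i)=(1+\rho)/2$ with $\rho\in(0,1)$. Then the problem has rate $C_{\rm hid}$, given by (1).*

**Proof Sketch.** An unfair arm raises the outcome on the values of $X$ that are typical of one secret profile. A learner who sees $X$ must hit this set, which takes about $e^{dC}$ pulls.

For hidden children, we modify the indicator of this set by an exponentially small signed function. This preserves the unfairness and cancels the components that are easiest to detect from $Y$. The components are eigenfunctions of a tridiagonal operator. Their generating polynomials solve a one-dimensional Schrödinger equation, which yields (1). The same eigenfunctions give the matching weights. Full proofs are in Appendix A. ∎

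**Proposition 3.** *For the channel of Theorem 2,*
$$C<\frac{2C}{1+\rho^2}\le C_{\rm hid}<\log2,\qquad\text{and}\qquad \frac{C_{\rm hid}}{C}\sim\log\frac2{\rho^2}\quad\text{as }\rho\to0.$$

Thus no fixed power of the budget with observed children suffices, for all $\rho$, when the children are hidden.

**Remark 1.** The direct way to extend the method of Gao and Feng is to treat each profile as an arm in their outcome estimator. Their divergence becomes $M_{s,s'}=\log\mathbb E_s\exp(W_s/W_{s'})$.

For the channel of Theorem 2, put $q=(1+\rho)/(1-\rho)$. At Hamming distance $j$, the largest likelihood ratio is $q^j$, and it has probability at least $2^{-j}$. Hence $\max\{1,q^j-j\log2\}\le M_{s,s'}\le q^j$. By symmetry, their allocation value is
$$v^\star=\max_\nu\min_s\sum_{s'}\frac{\nu_{s'}}{M_{s,s'}}\asymp_\rho2^{-d}(1+1/q)^d=(1+\rho)^{-d}.$$
Their concentration bound needs order $(v^\star)^{-2}\asymp(1+\rho)^{2d}$ samples, exponentially more than Theorem 1.

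## 5 Numerical Analysis

The table gives the base of the exponential budget for the binary symmetric channel. The entries evaluate the formulas above, with (1) computed by quadrature. They are not simulation results.

| $\rho$ | Observed, $e^{C}$ | Hidden, $e^{C_{\rm hid}}$ | Profile by profile | Remark 1 |
|---|---|---|---|---|
| 0.2 | 1.02 | 1.08 | 2 | 1.44 |
| 0.5 | 1.14 | 1.32 | 2 | 2.25 |
| 0.8 | 1.44 | 1.63 | 2 | 3.24 |

## 6 Conclusion

When each attribute acts through its own known channel, the cost of protecting every profile is exponential in the number of attributes. We found the exact rate for observed children, and for hidden children under binary symmetric noise. Neither rate depends on the fixed tolerance or margin, and adaptivity improves neither.

The hidden rate for other channels remains open. We have also not addressed running time, since Algorithm 1 enumerates the profiles.

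## A Proofs

Asymptotic notation refers to $d\to\infty$. Implied constants depend only on the channel and on parameters described as fixed.

### A.1 From Weights and Needles to Rates

We use two conditions.

**(W) Weights.** There are a recruiting distribution and observable weights $\omega_s$ such that, uniformly over profiles, arms and instances,
$$\mathbb E\omega_s^2\le e^{d(\Gamma+\epsilon)},\qquad |\mathbb E_k[Y\omega_s]-\mu_k(s)|=o(1).$$

**(N) Needles.** There are functions $\phi_u(x)\in[-o(1),1+o(1)]$, indexed by a random $u$, whose profile means $\mu^u(s)=\sum_xW_s(x)\phi_u(x)$ satisfy
$$\max_s\mu^u(s)-\min_s\mu^u(s)\ge1-o(1)$$
uniformly in $u$. Moreover:

- with observed children, $\mathbb E_u\phi_u(x)^2\le e^{-d(\Gamma-\epsilon)}$ for every $x$;
- with hidden children, $\mathbb E_u\mu^u(s)^2\le e^{-d(\Gamma-\epsilon)}$ for every $s$.

**Lemma 4.** *If (W) and (N) hold for every fixed $\epsilon\in(0,\Gamma)$ and all large $d$, the problem has rate $\Gamma$.*

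*Proof. Upper bound.* Use (W) with $\epsilon/2$, and put $\sigma^2=e^{d(\Gamma+\epsilon/2)}$. Clipping changes the mean by at most $\xi/8$, so the total bias is at most $\xi/4$ for large $d$. Bernstein's inequality gives
$$\mathbb P\big(|\hat\mu_k(s)-\mu_k(s)|\ge\xi/2\big)\le2\exp\!\Big(-\frac{\lfloor T/K\rfloor\xi^2}{75\sigma^2}\Big).$$
Outside these $K|\mathcal A|^d$ events, $|\hat\zeta_k-\zeta_k|<\xi$ and $|\hat\mu_k-\mu_k|<\xi/2$ for all $k$. The output is then correct. For large $d$, the constant $75/\xi^2$ is at most $e^{d\epsilon/2}$.

*Lower bound.* Use (N) with $\epsilon/3$, and put $\chi=e^{-d(\Gamma-\epsilon/3)}$ and $b=(1-\mathcal E-\xi)/3$. Let $Y$ be Bernoulli, with one of two conditional means.

- A *flat* arm has mean $b$. It is clearly fair.
- A *needle* arm has mean $b+(1-2b)\phi_u(X)$. For large $d$, this lies in $[b/2,1-b/2]$ and gives $\zeta_k\ge\mathcal E+\xi$.

For $b'$ in that interval, the Bernoulli divergence satisfies ${\rm kl}(b,b')\le4(b-b')^2/b$.

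Suppose the arms are disjoint, so their outcome laws can be chosen separately. Under $\mathbb P_0$, give every arm $j$ an independent needle $u_j$. Let $T_j$ count its pulls, and choose $k$ with $\mathbb E_0T_k\le T/K$. Under $\mathbb P_k$, make arm $k$ flat and leave the others unchanged.

Let $n=\lfloor e^{d(\Gamma-2\epsilon/3)}\rfloor$, and stop the run if it requests an $(n+1)$st pull of arm $k$. Under $\mathbb P_k$, the run is independent of $u_k$. Convexity and the chain rule for relative entropy, followed by (N), give for the stopped run
$${\rm KL}(\mathbb P_k\|\mathbb P_0)\le4n\chi/b=o(1).$$

Let $A$ be the event that the run finishes unstopped and declares that no arm is fair. Let $\bar e$ be the worst-case error. If $T\le Ke^{d(\Gamma-\epsilon)}$, Markov's inequality gives
$$\mathbb P_0(A)\ge1-\bar e-e^{-d\epsilon/3},\qquad\text{while}\qquad \mathbb P_k(A)\le\bar e.$$
Pinsker's inequality yields $\bar e\ge\frac12-o(1)$.

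For arbitrary arms, let $Y$ ignore $V$. Compare the instance with all arms flat to the mixture in which all arms share one random needle. No answer is correct in both cases, and the divergence is at most $4T\chi/b$. This is $o(1)$ when $T\le e^{d(\Gamma-\epsilon)}$. ∎

### A.2 Proof of Theorem 1

Discard outputs that no input can produce. Let $\nu$ achieve capacity, with output law $Q$. Then ${\rm KL}(W(\cdot\mid a)\|Q)\le C$ for every $a$, with equality when $\nu(a)>0$ (Gallager, 1968, Theorem 4.5.1).

Put $\Lambda_s(x)=W_s(x)/Q^{\otimes d}(x)$. Under $W_s$, the variable $\log\Lambda_s$ is a sum of independent bounded terms. Its mean is at most $dC$, with equality for $s$ in the support of $\nu^{\otimes d}$.

For (W), recruit from $\nu^{\otimes d}$ and set
$$\omega_s=\Lambda_s(X)\,\mathbb I\{\Lambda_s(X)\le e^{d(C+\epsilon)}\}.$$
The second moment is at most $e^{d(C+\epsilon)}$. The bias is at most $W_s(\Lambda_s>e^{d(C+\epsilon)})$, which is $o(1)$ by Hoeffding's inequality.

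For (N), draw $u\sim\nu^{\otimes d}$ and set $\phi_u=\mathbb I\{\Lambda_u\ge e^{d(C-\epsilon)}\}$. Since $\mathbb E_u\Lambda_u(x)=1$, Markov's inequality gives $\mathbb E_u\phi_u(x)^2\le e^{-d(C-\epsilon)}$. Hoeffding's inequality gives $\mu^u(u)=1-o(1)$. Finally,
$$\min_s\mu^u(s)\le\mathbb E_{Q^{\otimes d}}\phi_u\le e^{-d(C-\epsilon)}.$$
Lemma 4 applies. ∎

### A.3 A Commuting Operator

From now on the channel is that of Theorem 2, and $r=\rho^2$. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ refer to the uniform measure on $\{\pm1\}^d$. Let $N_z$ multiply each Fourier coefficient of degree $j$ by $z^j$. Then $\mu_k(s)=N_\rho f_k(s)$.

Let $o$ be the all-ones profile. Call $f$ *radial* if it depends only on the Hamming distance $t$ from $o$, and then write $f(t)$. For radial $f$, define
$$p_f(z)=N_zf(o)=\sum_t\binom dtf(t)\Big(\frac{1+z}2\Big)^{d-t}\Big(\frac{1-z}2\Big)^t=\sum_jc_jz^j.$$
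Each Fourier coefficient of degree $j$ equals $c_j/\binom dj$. Therefore
$$\|N_\rho f\|^2=\sum_j\frac{r^jc_j^2}{\binom dj},\qquad (N_zf)(1)=p_f(z)-\frac{2z}dp_f'(z). \tag{2}$$

Let $\mathcal H$ be the space of radial functions with $f(0)=f(d)=0$, with inner product
$$[f,h]=\sum_{t=1}^{d-1}\frac{f(t)h(t)}{t(d-t)}.$$
Note that $[f,f]\le\|f\|_\infty^2\le d^2[f,f]$. With $\gamma=(1-r^2)/4$ and $a_t=4t(d-t)/d^2$, define $L:\mathcal H\to\mathcal H$ by
$$(Lf)(t)=a_t\big(\gamma f(t-1)+(1-2\gamma)f(t)+\gamma f(t+1)\big),\qquad 1\le t\le d-1.$$

This operator is self-adjoint for $[\cdot,\cdot]$. Its eigenvalues are simple, because the recurrence determines an eigenfunction from $f(1)$. They lie in $[4r^2(d-1)/d^2,\,1]$, because
$$\|Lf\|_\infty\le\|f\|_\infty,\qquad [f,Lf]\ge4d^{-2}(1-4\gamma)\sum_tf(t)^2.$$

For each eigenvalue $\ell$, let $f_\ell$ be the eigenfunction with $[f_\ell,f_\ell]=1$ and $f_\ell(1)>0$. Put $p_\ell=p_{f_\ell}$ and $\lambda_\ell=\|N_\rho f_\ell\|^2>0$. Then $|f_\ell|\le d$, and so $|p_\ell|\le d$ on $[-1,1]$. Simplicity also gives $f_\ell(d-t)=\pm f_\ell(t)$.

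**Lemma 5.** *The homogeneous polynomial $P(m,y)=m^dp_\ell(y/m)$ satisfies*
$$(m^2-y^2)(\partial_m^2-r^2\partial_y^2)P=d^2\ell P. \tag{3}$$
*Moreover, for all $h\in\mathcal H$,*
$$\langle N_\rho f_\ell,N_\rho h\rangle=\lambda_\ell[f_\ell,h], \tag{4}$$
*and*
$$\lambda_\ell f_\ell(1)=\frac{d^2\ell}{1-r^2}\,2^{-d}p_\ell(r). \tag{5}$$

*Proof.* Put $x_0=(m+y)/2$ and $x_1=(m-y)/2$. The homogeneous polynomial of $f\in\mathcal H$ is $\sum_t\binom dtf(t)x_0^{d-t}x_1^t$. The operator on the left of (3) equals
$$4x_0x_1\big(\gamma\partial_0^2+(1-2\gamma)\partial_0\partial_1+\gamma\partial_1^2\big).$$
Since $d(d-1)\binom{d-2}{t-1}=t(d-t)\binom dt$, it acts on $f$ as $d^2L$. This proves (3).

Make the monomials $m^iy^j$ orthogonal, with squared norms $i!\,j!\,r^j$. This is a Fischer inner product. By (2), its restriction to degree $d$ is $d!\,\langle N_\rho\cdot,N_\rho\cdot\rangle$. The adjoints of multiplication by $m$ and by $y$ are $\partial_m$ and $r\partial_y$.

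The operator in (3) is thus $MM^*$, where $M$ is multiplication by $m^2-y^2$. So $L$ is self-adjoint for this product too. Its eigenvalues are simple, so the functions $N_\rho f_\ell$ are orthogonal. Expanding $h$ in the eigenbasis gives (4).

At $(m,y)=(1,z)$, equation (3) reads
$$(1-z^2)\big[(z^2-r^2)p_\ell''-2(d-1)zp_\ell'+d(d-1)p_\ell\big]=d^2\ell p_\ell.$$
Setting $z=r$ and using (2) gives
$$(N_rf_\ell)(1)=\frac{d\,\ell\,p_\ell(r)}{(d-1)(1-r^2)}.$$
Taking $h=\mathbb I\{t=1\}$ in (4) gives $d\,2^{-d}(N_rf_\ell)(1)=\lambda_\ell f_\ell(1)/(d-1)$. Together these prove (5). ∎

### A.4 Estimates for the Eigenfunctions

Let $\theta_0=\operatorname{artanh}r$. For $\theta>\theta_0$ and $\ell\in[0,1]$, put
$$U(\theta)=\frac1{\sinh^2\theta-r^2\cosh^2\theta},\qquad \beta(\ell)=\log\frac{1+r}r-\int_{\theta_0}^\infty\big(\sqrt{1+\ell U}-1\big)\,d\theta.$$
The function $U$ is positive and has negative derivative. It is $O(1/(\theta-\theta_0))$ near $\theta_0$ and $O(e^{-2\theta})$ at infinity. Hence $\beta$ is finite, continuous and decreasing.

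**Lemma 6.** *The following hold uniformly over the indicated eigenvalues.*

*(a) For every $\ell$, $\log\lambda_\ell=-d\beta(\ell)+O(\log d)$.*

*(b) Fix $\alpha\in(\rho,1)$. If $\ell\le1-\alpha^2$, then $|p_\ell(\rho)|\le e^{-\Omega(d)}$.*

*(c) Fix $0<\alpha<\alpha'<1$. If $\ell\ge1-\alpha^2$, then $|f_\ell(t)|\le e^{-\Omega(d)}$ for all $t\le(1-\alpha')d/2$.*

*Proof.* Substitute $y=R\cosh\theta$ and $rm=R\sinh\theta$ in (3), and write $P=R^dg(\theta)$. Then
$$\partial_m^2-r^2\partial_y^2=-r^2\big(\partial_R^2+R^{-1}\partial_R-R^{-2}\partial_\theta^2\big),\qquad m^2-y^2=\frac{R^2}{r^2U}.$$
With $\kappa(\theta)=d\sqrt{1+\ell U(\theta)}$, we obtain
$$g''=\kappa^2g,\qquad p_\ell(r\coth\theta)=\Big(\frac r{\sinh\theta}\Big)^dg(\theta). \tag{6}$$

The point $\theta_0$ corresponds to $z=1$. Since $p_\ell(1)=f_\ell(0)=0$, we have $g(\theta_0)=0$. By (2) and (6),
$$f_\ell(1)=-\frac2dp_\ell'(1)=\frac{2r}d(1-r^2)^{d/2-1}g'(\theta_0). \tag{7}$$
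So $g'(\theta_0)>0$, and $g$ is positive, increasing and convex on $(\theta_0,\infty)$.

We claim that $g'/g>\kappa$ on this interval. It holds near $\theta_0$, where $g'/g\sim1/(\theta-\theta_0)$. At a first point of equality we would have
$$(g'/g)'=\kappa^2-(g'/g)^2=0>\kappa',$$
which is impossible when $g'/g$ reaches $\kappa$ from above. This proves the claim.

The claim gives $(\log g')'=\kappa^2g/g'<\kappa$ and $g\le g'/d$. Hence
$$g(\theta)\le d^{-1}g'(\theta_0)\exp\int_{\theta_0}^\theta\kappa.$$
For a lower bound, let $\theta_1=\theta_0+d^{-2}$. Convexity gives $g(\theta_1)\ge d^{-2}g'(\theta_0)$, and $\int_{\theta_0}^{\theta_1}\kappa=O(1)$. Integrating $g'/g>\kappa$ from $\theta_1$, we conclude that
$$\log\frac{g(\theta)}{g'(\theta_0)}=\int_{\theta_0}^\theta\kappa+O(\log d)\qquad\text{uniformly for }\theta\ge\theta_1. \tag{8}$$

*(a)* Letting $\theta\to\infty$ in (6) and (8) gives
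$$\log\frac{p_\ell(r)}{g'(\theta_0)}=d\Big(\log(2r)-\theta_0+\int_{\theta_0}^\infty\big(\sqrt{1+\ell U}-1\big)\,d\theta\Big)+O(\log d).$$
Insert this and (7) into (5). The result follows from $\theta_0+\frac12\log(1-r^2)=\log(1+r)$ and $|\log\ell|=O(\log d)$.

*(b)* With $z=r\coth\theta$, we have $U=1/((1-z^2)\sinh^2\theta)$. For $\rho\le z<\alpha$, therefore,
$$\sqrt{1+\ell U}\le\sqrt{1+(1-\alpha^2)U}<\coth\theta.$$
Let $\theta_\alpha<\theta_\rho$ correspond to $z=\alpha$ and $z=\rho$. By (6) and (8),
$$\log\frac{p_\ell(\rho)}{p_\ell(\alpha)}=d\int_{\theta_\alpha}^{\theta_\rho}\big(\sqrt{1+\ell U}-\coth\theta\big)\,d\theta+O(\log d)\le-\Omega(d).$$
Both values are positive, and $p_\ell(\alpha)\le d$.

*(c)* Fix $\alpha''\in(\alpha,\alpha')$ and let $\eta=\alpha''^2-\alpha^2$. For $1\le t\le(1-\alpha'')d/2$, we have $a_t\le1-\alpha''^2$, so $\ell/a_t\ge1+\eta$. The eigenvalue equation is
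$$f_\ell(t+1)-2f_\ell(t)+f_\ell(t-1)=\gamma^{-1}(\ell/a_t-1)f_\ell(t).$$
Starting from $f_\ell(0)=0<f_\ell(1)$, induction gives $f_\ell(t+1)\ge(1+\eta)f_\ell(t)>0$ on this range. The range extends $\Omega(d)$ steps beyond $(1-\alpha')d/2$, and $|f_\ell|\le d$. This proves (c). ∎

### A.5 Proof of Theorem 2

We verify (W) and (N) with $\Gamma=\beta(1-r)$, and then evaluate this number.

**Weights.** Fix $\alpha\in(\rho,1)$ with $\beta(1-\alpha^2)<\Gamma+\epsilon$, and define the radial function
$$w=\sum_{\ell>1-\alpha^2}\frac{p_\ell(\rho)}{\lambda_\ell}\,N_\rho f_\ell.$$
By (4) and Lemma 6(a), for large $d$,
$$\|w\|^2=\sum_{\ell>1-\alpha^2}\frac{p_\ell(\rho)^2}{\lambda_\ell}\le e^{d(\Gamma+\epsilon)}.$$
We show that
$$|N_\rho f(o)-\langle w,N_\rho f\rangle|\le e^{-\Omega(d)}\qquad\text{whenever }\|f\|_\infty\le1. \tag{9}$$

Both terms are invariant under permuting the coordinates of $f$, so we may average and assume that $f$ is radial. By linearity, it suffices to treat $f\in\mathcal H$ and the indicators of $t=0$ and $t=d$.

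For $f\in\mathcal H$, (4) shows that the difference in (9) equals
$$\sum_{\ell\le1-\alpha^2}[f,f_\ell]\,p_\ell(\rho).$$
This is exponentially small by Lemma 6(b).

For either indicator, $0\le N_\rho f(o)\le((1+\rho)/2)^d$. By (5) and the parity of $f_\ell$,
$$\frac{|\langle N_\rho f_\ell,N_\rho f\rangle|}{\lambda_\ell}=\frac{2^{-d}p_\ell(r)}{\lambda_\ell}=\frac{(1-r^2)f_\ell(1)}{d^2\ell}.$$
For $\ell>1-\alpha^2$, this is exponentially small by Lemma 6(c). Summing over $\ell$ completes the proof of (9).

Now recruit $S$ uniformly and put $\omega_s=w(S\odot s)$, where $\odot$ is the coordinatewise product. Applying (9) to $x\mapsto f_k(x\odot s)$ proves (W).

**Needles.** Now fix $0<\alpha<\alpha'<\rho$ with $\beta(1-\alpha^2)>\Gamma-\epsilon$. Define
$$h=\mathbb I\{1\le t\le(1-\alpha')d/2\}\in\mathcal H,\qquad \phi=h-\sum_{\ell\ge1-\alpha^2}[h,f_\ell]f_\ell.$$
Lemma 6(c) gives $\|\phi-h\|_\infty\le e^{-\Omega(d)}$. Under $W_o$, the distance $t$ is binomial with mean $(1-\rho)d/2$. Hence $N_\rho\phi(o)=1-o(1)$. By (4), Lemma 6(a) and $[h,h]\le1$,
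$$\|N_\rho\phi\|^2=\sum_{\ell<1-\alpha^2}\lambda_\ell[h,f_\ell]^2\le e^{-d(\Gamma-\epsilon)}$$
for large $d$. In particular, $\min_sN_\rho\phi(s)\le o(1)$.

Draw $u$ uniformly and set $\phi_u(x)=\phi(x\odot u)$. Then $\mathbb E_u\mu^u(s)^2=\|N_\rho\phi\|^2$ for every $s$. This proves (N).

**The value of $\Gamma$.** Substitute $z=r\coth\theta$ in the definition of $\beta$, and write $v=(z^2-r^2)/(1-z^2)$. Then $U=v/r^2$ and $|d\theta|=r\,dz/(z^2-r^2)$. Since $\log\frac{1+r}r=\log2+\int_r^1\frac{dz}{z+r}$,
$$\beta(\ell)=\log2+\int_r^1\frac{z-\sqrt{r^2+\ell v}}{z^2-r^2}\,dz. \tag{10}$$

For $\ell=1$, the substitution $y=\sqrt{1-z^2}$ turns the integral into $-\int_0^c dy/(c+y)=-\log2$, where $c=\sqrt{1-r^2}$. Thus $\beta(1)=0$. Subtracting $\beta(1)$ and rationalizing gives
$$\beta(1-r)=\int_r^1\frac{r\,dz}{\sqrt{1-z^2}\,\Big(z\sqrt{1-r^2}+\sqrt{r^3+(1-r-r^2)z^2}\Big)}>0.$$
The substitution $z=1/\cosh y$ yields (1). Lemma 4 completes the proof. ∎

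### A.6 Proof of Proposition 3

*Lower bound.* Write $C(\alpha)=\frac{1+\alpha}2\log(1+\alpha)+\frac{1-\alpha}2\log(1-\alpha)$, so that $C=C(\rho)$. Fix $\alpha\in(0,\rho)$. The ball $A=\{t\le(1-\alpha)d/2\}$ has uniform measure at most $e^{-dC(\alpha)}$, and $N_\rho\mathbb I_A(o)\to1$.

The hypercontractive inequality states that $\|N_\rho f\|_2\le\|f\|_{1+\rho^2}$ (O'Donnell, 2014, Chapter 9). With (9) and Cauchy–Schwarz, it gives
$$1-o(1)\le\|w\|^2\,\|N_\rho\mathbb I_A\|^2\le e^{d(C_{\rm hid}+\epsilon)}\,e^{-2dC(\alpha)/(1+r)}.$$
Let $d\to\infty$, then $\epsilon\downarrow0$ and $\alpha\uparrow\rho$. This proves $C_{\rm hid}\ge2C/(1+r)$.

*Upper bound.* For $\ell=1-r$, the integrand in (10) is
$$G(z)=\frac{r-z^2}{(1-z^2)\big(z+\sqrt{r^2+\ell v}\big)}.$$
The map $z\mapsto r/z$ sends $(\rho,1)$ onto $(r,\rho)$ and replaces $v$ by $r^2/v$. For $z\in(\rho,1)$ we have $z^2>r$ and $v>r$. Therefore
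$$\frac r{z^2}\,G(r/z)=\frac{z^2-r}{(1-z^2)\Big(\frac vr\,z+\frac{z^2}r\sqrt{v^2+\ell v}\Big)}<-G(z).$$
Integrating over $(\rho,1)$ gives $\int_r^1G<0$, so $C_{\rm hid}<\log2$.

*Small $\rho$.* On the range of integration in (1), $r^3\cosh^2y\le r$. The denominator is therefore $2+O(r)$, uniformly in $y$. Hence $C_{\rm hid}\sim\frac r2\log\frac2r$, while $C\sim\frac r2$. ∎
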